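# How much can the compression matrix improve one-bit correlation estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors each reduce $N$ samples to the signs of $M$ linear combinations, and their correlation coefficient $\rho$ is estimated from these bits. Independent signs give the asymptotic variance $V_{\rm sc}(\rho)/M$, where $V_{\rm sc}=(1-\rho^2)\,\theta(\pi-\theta)$ and $\theta=\arccos\rho$. We ask how much can be gained by changing the matrices, adding thresholds and decoding optimally. The signals are jointly Gaussian with constant coherence, and the design is chosen independently of the data. We prove that no such design lowers the Cramér-Rao bound below $V_{\rm sc}/M$ by more than a factor of 2.33 at any $\rho$, or by more than 1.12 at $\rho=0$. The first constant is within 15% of the truth: as $\rho\to1$, designs tuned to $\rho$ gain a factor of more than 2.03 with thresholds, and more than 1.4 without them. For comparison, when arbitrary $M$-bit messages are allowed and $N\ge1.11M$, the minimax mean square error for white signals is $(1.771\ldots+o(1))/M$, which signs cannot reach. The constants are explicit series, integrals or minima in one variable, evaluated numerically.

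## I. Motivation and overview

Sensors that monitor a structure passively must correlate their recordings while communicating as little as possible. For this task, Zebadua, Amblard, Moisan and Michel [1] proposed to multiply each recording by a compression matrix $\Phi$, to keep only the signs, and to count the coincidences between the two sensors. They observed that the variance vanishes at the peak of the correlation function, which is the region used for time-delay estimation. They measured the influence of $\Phi$ on the unquantized estimator. The quantized estimator was assessed mostly by simulation, and its analysis was left as their main open question.

*Our purpose is to find how far this estimator can be improved by any choice of the matrix and any processing of the bits, particularly near the peak.*

### A. Constraints

As in [1], each transmitted bit is the output of one comparator, and no further coding is applied. The two sensors can use different matrices, which can be dense or sparse, random or deterministic. We also allow nonzero thresholds. Matrices and thresholds can depend on the spectrum and on a nominal value of $\rho$, but not on the recorded samples.

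### B. Solutions explored

The arcsine law for clipped Gaussian signals is classical [2], and it underlies sign random projections [3]. The Cramér-Rao bound for independent pairs of signs can be found in [4]. Many particular designs have been analyzed since, including orthogonalized rows [5], projections quantized to several levels [6], [7], and dithered signs [8]. The designs that we construct are multilevel quantizers, like those of [6], [7]. Here, however, every threshold is charged as one bit, and all the thresholds are packed near the origin.

Much less is known for all matrices at once. The obstacle, noted in [1], is that correlated signs have orthant probabilities with no closed form. The best applicable bound that we know is due to Hadar, Liu, Polyanskiy and Shayevitz [9]. It holds for arbitrary messages, and it says that an unbiased estimator has a variance of at least $(1-|\rho|)^2/(2M\ln2)$. This leaves room for a gain of 3.42 at $\rho=0$, and for an unbounded gain at the peak.

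We borrow from [9] the idea of conditioning on a component common to the two signals. Kipnis and Duchi [10] bounded the information that one-bit measurements of independent samples carry about a mean. We need a related bound for correlated measurements, and one that keeps track of each threshold. Section III also uses a rate-distortion argument of Ordentlich and Polyanskiy [11].

### C. Overview

Let $V_{\rm opt}(\rho)/M$ be the smallest Cramér-Rao bound that signs can offer in the model of Section II-A. We show that

$$
1\le\frac{V_{\rm sc}(\rho)}{V_{\rm opt}(\rho)}<2.33\ \text{ for all }\rho,\qquad
\frac{V_{\rm sc}(0)}{V_{\rm opt}(0)}<1.12,\qquad
\liminf_{\rho\to1}\frac{V_{\rm sc}(\rho)}{V_{\rm opt}(\rho)}>2.03 .
$$

Thus the best variance is of order $(1-|\rho|)^{3/2}/M$. Independent signs are nearly optimal for weak correlations, whereas their variance can be halved near the peak.

The lower bound evaluates no orthant probability. It relies on the convexity of the cells that the comparators cut out.

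### D. Organization

Section II gives the model, the lower bound and the improved designs. Section III compares signs with general messages. Section IV lists what remains open, and all of the proofs are collected in Section V.

## II. Estimation of the correlation from signs

### A. Estimators

Let $x,y\in\mathbb R^N$ be the two recordings, aligned at the lag of interest. We assume that

$$
x=\Sigma^{1/2}X,\qquad y=\Sigma^{1/2}Y, \tag{1}
$$

where the pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with zero means, unit variances and correlation $\rho\in(-1,1)$. The covariance matrix $\Sigma$ is known and arbitrary. When it is Toeplitz, (1) describes two stationary signals with the same spectrum and constant coherence.

A *design* consists of two $M\times N$ matrices and two threshold vectors. The messages are

$$
U_x=\operatorname{Sign}(\Phi_xx-b_x),\qquad U_y=\operatorname{Sign}(\Phi_yy-b_y). \tag{2}
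$$

A random design is independent of the signals and known to the decoder. Let $I(\rho)$ be the Fisher information that the decoder receives. Our figure of merit is

$$
V(\rho)=M/I(\rho).
$$

Every unbiased estimator has a variance of at least $V(\rho)/M$. Biased estimators are covered by the van Trees inequality [13]: for any estimator and any interval $J\subset(-1,1)$,

$$
\sup_{\rho\in J}\mathrm E(\hat\rho-\rho)^2\ \ge\ \Big(\sup_J I+4\pi^2/|J|^2\Big)^{-1}. \tag{3}
$$

The estimator of [1] uses $\Phi_x=\Phi_y$, zero thresholds, and $\hat\rho=\sin\big(\frac{\pi}{2M}U_x^\top U_y\big)$. For white signals and orthonormal rows, the $M$ pairs of signs are independent, and each disagrees with probability $\theta/\pi$. The asymptotic variance of this estimator and the Cramér-Rao bound are then both $V_{\rm sc}/M$, with

$$
V_{\rm sc}(\rho)=(1-\rho^2)\,\theta(\pi-\theta),\qquad\theta=\arccos\rho .
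$$

For a matrix with independent Gaussian entries, the same variance holds conditionally on the signals, with $\rho$ replaced by their empirical correlation [3]. We therefore take $V_{\rm sc}$ as the benchmark.

### B. A bound for every matrix

Let $\xi$ be a standard Gaussian variable, with density $\varphi$ and upper tail $Q$. Define

$$
g(t)=\frac{\varphi(t)^2}{Q(t)(1-Q(t))},\qquad G(r)=\mathrm E\,g(\sqrt r\,\xi),\qquad
\kappa=\frac1{\sqrt{2\pi}}\int_{\mathbb R} g .
$$

Numerical integration gives $\kappa\approx0.7206$ and $G(2)\approx0.4004$.

**Theorem 1.** *Let $r=|\rho|/(1-|\rho|)$ and $B=\frac98G(3r+2)$. In model (1), for all $N$, $M$, $\Sigma$ and every design (2),*

$$
V(\rho)\ \ge\ V_{\rm low}(\rho):=(1-|\rho|)^2\left(\frac1B+\frac{2|\rho|}{|\rho|B+G(r)}\right). \tag{4}
$$

*Moreover, $V_{\rm sc}(\rho)<2.33\,V_{\rm low}(\rho)$ for every $\rho\in(-1,1)$, and $V_{\rm sc}(0)<1.12\,V_{\rm low}(0)$.*

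Three comments are in order.

- The bound is not asymptotic, and it does not involve the compression rate $\alpha=N/M$.
- It covers the Gaussian, Bernoulli, ternary and subsampling matrices of [1], with any decoder.
- Applying (3) on a slowly shrinking interval around zero shows that the worst-case mean square error is at least $(2.21-o(1))/M$. The benchmark is $\pi^2/(4M)\approx2.47/M$.

Table I compares (4) with the benchmark and with the earlier bound.

**Table I.** $M$ times the variance.

| | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ | $\rho\to1$ |
|---|---|---|---|---|
| Independent signs | 2.467 | 1.645 | 0.231 | $8.89\,(1-\rho)^{3/2}$ |
| Lower bound (4) | 2.220 | 1.159 | 0.118 | $3.82\,(1-\rho)^{3/2}$ |
| Lower bound of [9] | 0.721 | 0.180 | 0.007 | $0.72\,(1-\rho)^{2}$ |

### C. Influence of the matrix near the peak

Most of the gap in the last column of Table I is a real loss of independent signs. Assume that $\Sigma$ is invertible, so that the rows can act directly on $X$ and $Y$. Fix a nominal angle $\theta$, a spacing $s>0$ and an integer $K$. Both sensors use the same block of comparators, and repeat it on disjoint sets of coordinates.

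**Ladder with thresholds.** A block consists of the $2K+1$ bits

$$
\operatorname{Sign}(X_1-js\theta),\qquad|j|\le K .
$$

**Ladder without thresholds.** Another coordinate serves as a reference, and $P$ pilot bits locate it. A block consists of

$$
\operatorname{Sign}(X_1-js\theta X_0),\quad|j|\le K,\qquad\qquad
\operatorname{Sign}(X_l-X_0),\quad2\le l\le P+1 .
$$

The second design has exactly the form $\operatorname{Sign}(\Phi x)$ used in [1]. Neither block uses more coordinates than bits, so both are available at every compression rate $\alpha\ge1$.

To state their performance, let $\Psi(t)=\varphi(t)-tQ(t)$, and define

$$
\begin{aligned}
p_k(s)&=\Psi((k+1)s)-2\Psi(ks)+\Psi((k-1)s),\\
q_k(s)&=\varphi((k+1)s)-2\varphi(ks)+\varphi((k-1)s),\\
F(s)&=\sqrt{\pi/2}\ \sum_{k\in\mathbb Z}q_k(s)^2/p_k(s).
\end{aligned}
$$

Let $V_{\rm opt}(\rho)$ be the infimum of $V(\rho)$ over all sizes and designs. Let $V^0_{\rm opt}(\rho)$ be the infimum over the designs with $\Phi_x=\Phi_y$ and zero thresholds.

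**Theorem 2.** *In model (1) with $\Sigma$ invertible, the two ladders give*

$$
\liminf_{\rho\to1}\frac{V_{\rm sc}(\rho)}{V_{\rm opt}(\rho)}\ge F(3/2)>2.03,
\qquad
\liminf_{\rho\to1}\frac{V_{\rm sc}(\rho)}{V^0_{\rm opt}(\rho)}\ge\mathrm E\,F(2|\xi|)\approx1.48 .
$$

These Cramér-Rao bounds are attained as the number $n$ of blocks grows. Indeed, the blocks form an i.i.d. sample from a smooth model on a finite alphabet. The bits with $j=0$ are ordinary signs, so they provide a $\sqrt n$-consistent first estimate. One step of Fisher scoring is then asymptotically efficient [17, Section 5.7].

### D. Discussion

Near the peak, an isolated comparator is useful only on the rare occasions when it separates $X_1$ from $Y_1$. It records that a crossing took place, and nothing about its size. A ladder has asymptotically the same mean number of crossings per comparator, but when $X_1$ falls inside it, it measures the difference $Y_1-X_1$. The spacing must be comparable to $\theta$, so the gain is local in $\rho$.

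The bound (4) does not depend on the color of the signals. Consider two AR(1) signals with the same parameter $a$, whose innovations have correlation $\rho$. They satisfy (1) with $\Sigma_{ij}=a^{|i-j|}$, and both theorems hold with the same constants for all $|a|<1$. A random matrix can do better than $M$ consecutive signs for such signals, as observed in [1], but it cannot go below (4).

The ladders can also be used when $\Sigma$ is unknown or the signals are not Gaussian. Apply a common matrix with independent standard Gaussian entries to $x/\|x\|$ and $y/\|y\|$. Conditionally on the signals, the outputs satisfy (1) with $\Sigma=\mathrm{Id}$, and with $\rho$ equal to the empirical correlation.

## III. Estimates based on general messages

We now let each sensor send any $M$-bit function of its own recording, with shared randomness allowed. Define

$$
c_*=\min_{0<\lambda<1}\frac{-\log_2(1-\lambda)}{2\lambda^2}\approx1.771 .
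$$

The minimizer is $\lambda_*\approx0.715$, which corresponds to $R_*=-\frac12\log_2(1-\lambda_*)\approx0.906$ bits per sample.

**Proposition 3.** *In model (1), any two $M$-bit messages satisfy $V(\rho)\ge c_*(1-|\rho|)^2$. If $\Sigma$ is invertible and $N\ge1.11M$, the minimax mean square error over $\rho\in(-1,1)$ is $(c_*+o(1))/M$ as $M\to\infty$.*

At $\rho=0$, the inequality is essentially the converse of [11] for quantized inner products, where the rate $R_*$ already appears. The conditioning of [9] extends it to the other values of $\rho$. We include the proposition because, together with Theorem 1, it proves that signs are strictly suboptimal: their minimax constant is at least 2.21.

Near the peak, the separation is unbounded. Take the periodic one-bit quantizer of [12], $\operatorname{Sign}\sin(X_i/\Delta+D_i)$, with shared independent uniform phases $D_i$. By the Fourier series of the square wave, corresponding bits have the correlation

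$$
\frac8{\pi^2}\sum_{k\ge1,\ k\text{ odd}}k^{-2}e^{-k^2(1-\rho)/\Delta^2}.
$$

With $\Delta^2$ equal to the nominal value of $1-\rho$, this makes $V(\rho)$ a constant multiple of $(1-\rho)^2$. By Theorem 1, no design of the form (2) achieves this order.

## IV. Concluding remarks

For Gaussian signals with constant coherence, the variance of independent signs is within a factor of 2.33 of the best that any non-adaptive bank of comparators allows. Near the peak, and with thresholds, a factor of 2.03 can actually be recovered.

The exact constants remain open. The best gain at the peak lies between 2.03 and 2.33 with thresholds, and between about 1.48 and 2.33 without them. At $\rho=0$ it lies between 1 and 1.12, and we know of no design that beats independent signs there. Coherence that varies with frequency, and thresholds that adapt to earlier bits, are not covered by Theorem 1.

## V. Proofs

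We absorb $\Sigma^{1/2}$ into the encoders. Replacing $Y$ by $-Y$ if necessary, we assume that $\rho\ge0$. Three published facts are used.

- **(F1)** Hargé's inequality [14]. Let $W$ be a standard Gaussian vector $Z$ conditioned on a convex set of positive measure. Then $\mathrm E\,c(W-\mathrm EW)\le\mathrm E\,c(Z)$ for every convex function $c$. In particular, $\operatorname{Cov}W\preceq\mathrm{Id}$.
- **(F2)** The function $\varphi/Q$ is convex [15].
- **(F3)** The integrated Bochner identity [16]. For $d\nu=e^{-\mathcal V}da$,
$$
\int(\Delta h-\nabla\mathcal V\cdot\nabla h)^2d\nu=\int\big(\|\nabla^2h\|_F^2+\nabla h^\top\nabla^2\mathcal V\,\nabla h\big)d\nu .
$$
We use it when $\nu$ has Gaussian tails and the derivatives of $h$ and $\mathcal V$ grow at most polynomially, so that no boundary terms arise.

### A. Three expressions for the score

This subsection applies to arbitrary messages with finitely many values. Write

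$$
X=\sqrt{1-\rho}\,(A+Z_x),\qquad Y=\sqrt{1-\rho}\,(A+Z_y),
$$

where $A\sim\mathcal N(0,r\,\mathrm{Id})$ and $Z_x,Z_y\sim\mathcal N(0,\mathrm{Id})$ are independent. Given $A$, the two messages are independent.

Discard the message values of probability zero. Let $f_u(a)=\Pr(U_x=u\mid A=a)$, and define $\tilde f_v$ in the same way for $U_y$. Each $f_u$ is the Gaussian convolution of an indicator function, so it is smooth and positive. Differentiation under the integral gives

$$
\begin{aligned}
m_x&:=\nabla\ln f_{U_x}(A)=\mathrm E[Z_x\mid A,U_x],\\
H_x&:=-\nabla^2\ln f_{U_x}(A)=\mathrm{Id}-\operatorname{Cov}[Z_x\mid A,U_x].
\end{aligned}
$$

By the laws of total expectation and total covariance,

$$
\mathrm E[m_x\mid A]=0,\qquad C_x:=\mathrm E[m_xm_x^\top\mid A]=\mathrm E[H_x\mid A]. \tag{5}
$$

The same notation is used for the other sensor.

Let $P_{uv}(\rho)$ be the law of the two messages. If corresponding coordinates of $Z_x$ and $Z_y$ are given a correlation $\epsilon$, the correlation between $X_i$ and $Y_i$ becomes $\rho+(1-\rho)\epsilon$. The score of $(Z_x,Z_y)$ at $\epsilon=0$ is $Z_x^\top Z_y$. This gives the first equality in

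$$
(1-\rho)P'_{uv}=\mathrm E[\nabla f_u\cdot\nabla\tilde f_v]
=-\mathrm E[\tilde f_v\,Lf_u]=-\mathrm E[f_u\,L\tilde f_v].
$$

Here the functions are evaluated at $A$, and $L=\Delta-r^{-1}a\cdot\nabla$. The other two equalities are Gaussian integrations by parts, and they require $\rho>0$. Define

$$
T_0=m_x^\top m_y,\qquad T_1=-\frac{Lf_{U_x}}{f_{U_x}}(A),\qquad T_2=-\frac{L\tilde f_{U_y}}{\tilde f_{U_y}}(A).
$$

We have shown that, for each $i$, $\mathrm E[T_i\mid U_x,U_y]$ is $(1-\rho)$ times the score of the messages.

The three variables are orthogonal. Indeed, $\mathrm E[T_1\mid A]=-L\sum_uf_u=0$, and likewise for $T_2$. Conditional independence then gives $\mathrm E\,T_1T_2=0$. Together with (5), it also gives $\mathrm E\,T_0T_1=\mathrm E\,T_0T_2=0$.

By Jensen's inequality, for any weights $w_0,w_1,w_2$ that sum to one,

$$
(1-\rho)^2I(\rho)\le\sum_{i=0}^2w_i^2\,\mathrm E\,T_i^2 . \tag{6}
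$$

At $\rho=0$, only $w_0=1$ is used. Finally, conditional independence gives

$$
\mathrm E\,T_0^2=\mathrm E\operatorname{tr}(C_xC_y)\le\tfrac12\,\mathrm E\big[\operatorname{tr}C_x^2+\operatorname{tr}C_y^2\big]. \tag{7}
$$

### B. Properties of $g$

**Lemma 4.** *Define $\chi(Q(t))=g(t)$ and $\chi(0)=\chi(1)=0$. Then $\chi$ is concave on $[0,1]$. For all $r\ge0$ and $b\in\mathbb R$,*

$$
\mathrm E\,g(b-\sqrt r\,\xi)\le G(r)\le\kappa/\sqrt{1+r}. \tag{8}
$$

*Proof.* Let

$$
\ell(t)=\frac{g(t)}{\varphi(t)}=\frac{\varphi(t)}{Q(t)}+\frac{\varphi(-t)}{Q(-t)} .
$$

By (F2), $\ell$ is even and convex. Hence $t\,\ell'(t)\ge0$.

Put $p=Q(t)$, and introduce the two mean excesses

$$
e_+=\mathrm E[\xi-t\mid\xi>t]=\frac{\varphi(t)}p-t,\qquad
e_-=\mathrm E[t-\xi\mid\xi<t]=\frac{\varphi(t)}{1-p}+t .
$$

The corresponding second moments are $1-te_+$ and $1+te_-$. Therefore $e_+^2\le1-te_+$ and $e_-^2\le1+te_-$.

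As a function of $p$, $\varphi(t)$ has first derivative $t$ and second derivative $-1/\varphi(t)$. Differentiating $\chi=\varphi^2/p+\varphi^2/(1-p)$ twice, we obtain

$$
\tfrac12p(1-p)\chi''(p)=(1-p)e_+^2+pe_-^2-1
\le-t\big[(1-p)e_+-pe_-\big]=-\frac{t\,\ell'(t)}{\ell(t)}\le0 .
$$

Since $\chi$ is continuous at the endpoints, it is concave on $[0,1]$.

The function $\chi$ is also symmetric about $1/2$, so $g$ is even and nonincreasing in $|t|$. Among intervals of a given length, the centered one has the largest Gaussian measure. Integrating over the level sets of $g$ gives the first inequality of (8).

For the second inequality, multiply the two Gaussian densities:

$$
G(r)=\frac{\mathrm E\,\ell\big(\sqrt{r/(1+r)}\,\xi\big)}{\sqrt{2\pi(1+r)}}
\le\frac{\mathrm E\,\ell(\xi)}{\sqrt{2\pi(1+r)}}=\frac\kappa{\sqrt{1+r}} .\qquad\square
$$

### C. Variance explained by signs

**Lemma 5.** *Let $Z\sim\mathcal N(0,\mathrm{Id})$, and let $U$ consist of the bits $\operatorname{Sign}(c_j^\top Z-t_j)$, $1\le j\le M$, for arbitrary unit vectors $c_j$. Then*

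$$
\mathrm E\,\big\|\mathrm E[Z\mid U]\big\|^2\le\sum_{j=1}^Mg(t_j).
$$

*Proof.* Reveal the bits one at a time. The conditional means of $Z$ form a martingale, so it suffices to bound the second moment of the $j$th increment by $g(t_j)$.

Given the first $j-1$ bits, the law $\mu$ of $Z$ is a standard Gaussian conditioned on a convex set. Let $\bar z$ be its mean. Let $\mathcal H=\{z:c_j^\top z\ge t_j\}$ and $p=\mu(\mathcal H)$. If $p\in\{0,1\}$, the increment is zero. Otherwise, its conditional second moment is

$$
\frac{\|d\|^2}{p(1-p)},\qquad d=\int_{\mathcal H}(z-\bar z)\,d\mu .
$$

Choose $t$ with $Q(t)=p$. For any unit vector $e$, (F1) gives

$$
e^\top d\le tp+\int\big(e^\top(z-\bar z)-t\big)_+d\mu
\le tQ(t)+\mathrm E(\xi-t)_+=\varphi(t).
$$

The conditional second moment is thus at most $\chi(p)$. The mean of $p$ over the earlier bits is $Q(t_j)$, so concavity gives $\mathrm E\,\chi(p)\le g(t_j)$. $\square$

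We return to the setting of Section V-A with a fixed design (2), and we drop the subscript of the sensor. Zero rows give constant bits and can be removed. After normalization, the bits have the form $\operatorname{Sign}(c_j^\top(A+Z)-b_j)$ with $\|c_j\|=1$.

**Lemma 6.** *For either sensor,*

$$
0\preceq H\preceq\mathrm{Id},\qquad\mathrm E\|m\|^2\le MG(r),\qquad\mathrm E\operatorname{tr}H^2\le MB .
$$

*Proof.* The first statement follows from (F1), since the cells are convex. For the second, apply Lemma 5 conditionally on $A$, with $t_j=b_j-c_j^\top A$, and then use (8).

For the third, we reveal part of the noise. Write $Z=\sqrt{2/3}\,Z'+\sqrt{1/3}\,Z''$, with $Z'$ and $Z''$ independent standard Gaussian vectors. Then

$$
\sqrt3\,(A+Z)=(\sqrt3A+\sqrt2Z')+Z'' ,
$$

and the term in parentheses on the right has covariance $(3r+2)\,\mathrm{Id}$. Apply Lemma 5 to $Z''$, conditionally on $(A,Z')$, and use (8). This gives

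$$
3\,\mathrm E\operatorname{tr}\operatorname{Cov}[Z\mid A,Z',U]
=N-\mathrm E\big\|\mathrm E[Z''\mid A,Z',U]\big\|^2\ge N-MG(3r+2). \tag{9}
$$

On the other hand, $Z'=\sqrt{2/3}\,Z+\sqrt{1/3}\,\Xi$, where $\Xi$ is a standard Gaussian vector independent of $(A,Z)$. Given $(A,U)$, the vector $Z'$ is therefore an observation of $Z$ in independent white noise, at signal-to-noise ratio 2.

Let $h_1,\dots,h_N$ be the eigenvalues of $H$, so that $\operatorname{Cov}[Z\mid A,U]$ has the eigenvalues $1-h_i$. The conditional mean is at least as accurate as the best affine estimator. Hence

$$
\mathrm E\operatorname{tr}\operatorname{Cov}[Z\mid A,Z',U]\le\mathrm E\sum_i\frac{1-h_i}{1+2(1-h_i)} .
$$

When this is combined with (9), the dimension $N$ cancels:

$$
\mathrm E\sum_i\frac{h_i}{3-2h_i}\le MG(3r+2).
$$

On $[0,1]$ we have $h^2\le\frac98\,\frac h{3-2h}$, because $(4h-3)^2\ge0$. This proves the claim. $\square$

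### D. Proof of Theorem 1

It suffices to treat a fixed design, since the information of a random design is the average over its realizations. By (5), (7), Jensen's inequality and Lemma 6,

$$
\mathrm E\,T_0^2\le MB .
$$

With (6), this proves (4) at $\rho=0$.

Let $\rho>0$. Apply (F3) with $h=\ln f_u$ and $\mathcal V=\|a\|^2/(2r)-h$. For this choice,

$$
\Delta h-\nabla\mathcal V\cdot\nabla h=Lf_u/f_u,\qquad\nabla^2\mathcal V=r^{-1}\mathrm{Id}+H .
$$

The growth conditions hold. Indeed, $f_u\le1$, and the derivatives of $h$ of order two and higher are expressed through conditional central moments of $Z$, which are bounded by (F1). Summing over $u$, and using Lemma 6 with $1+1/r=1/\rho$, we obtain

$$
\mathrm E\,T_1^2=\mathrm E\big[\operatorname{tr}H^2+m^\top Hm+\|m\|^2/r\big]\le M\big(B+G(r)/\rho\big).
$$

The same bound holds for $T_2$. In (6), take the weights inversely proportional to the three bounds. This gives (4).

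We now compare (4) with $V_{\rm sc}$. Put $\beta=3\sqrt3/8$. By (8), $G(r)\le\kappa\sqrt{1-\rho}$ and $B\le\beta\kappa\sqrt{1-\rho}$. Therefore

$$
V_{\rm low}(\rho)\ge\frac{(1-\rho)^{3/2}}{\kappa}\,D(\rho),\qquad D(\rho)=\frac1\beta+\frac{2\rho}{1+\beta\rho}.
$$

The function $D$ is concave, with $D(0)\approx1.540$ and $D(1)\approx2.752$. Since $D(0)>D(1)/2$, it follows that $D(\rho)\ge(1+\rho)D(1)/2$ on $[0,1]$.

For $0\le\theta\le\pi/2$, we have $\sin(\theta/2)\ge\frac\theta2(1-\theta^2/24)\ge\frac\theta2(1-\theta/\pi)$. Since $\sqrt{1-\rho}=\sqrt2\sin(\theta/2)$, this gives

$$
V_{\rm sc}(\rho)\le\sqrt2\,\pi(1+\rho)(1-\rho)^{3/2}.
$$

We conclude that

$$
\frac{V_{\rm sc}(\rho)}{V_{\rm low}(\rho)}\le\frac{2\sqrt2\,\pi\kappa}{D(1)}\approx2.327,
\qquad
\frac{V_{\rm sc}(0)}{V_{\rm low}(0)}=\frac{9\pi^2}{32}\,G(2)\approx1.111 .\qquad\square
$$

### E. Proof of Theorem 2

Repeating a block does not change $V$, so we study one block, of $M$ bits. Keep the design fixed at the nominal angle $\theta$. Let the true angle be $\theta'=\theta e^\eta$, and put $\rho'=\cos\theta'$. Let $I_\eta$ be the Fisher information about $\eta$ at $\eta=0$. A change of parameter gives

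$$
\frac{V_{\rm sc}}V=\frac{(\pi-\theta)\,I_\eta}{M\theta}. \tag{10}
$$

The density of $(X_1/\theta,Y_1/\theta)$, divided by $\theta$, is

$$
w_{\theta,\eta}(a,b)=\frac\theta{2\pi\sin\theta'}
\exp\left(-\frac{\theta^2(a-b)^2}{4(1-\rho')}-\frac{\theta^2(a+b)^2}{4(1+\rho')}\right).
$$

For $\theta\le1$ and $\eta$ near zero, this function and its derivative in $\eta$ are bounded uniformly in $(a,b)$. As $\theta\to0$, their values at $\eta=0$ converge pointwise to

$$
\frac{\varphi(b-a)}{\sqrt{2\pi}}\qquad\text{and}\qquad\frac{\varphi''(b-a)}{\sqrt{2\pi}} .
$$

Since $\Psi''=\varphi$, the integrals of these limits over the square $[is,(i+1)s)\times[js,(j+1)s)$ are $p_{j-i}(s)/\sqrt{2\pi}$ and $q_{j-i}(s)/\sqrt{2\pi}$.

**With thresholds.** Each ladder has $2K$ bounded cells. The Fisher information is a sum of nonnegative terms, one for each outcome. We keep only the outcomes for which both sensors fall in bounded cells. This gives

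$$
\liminf_{\theta\to0}\frac{I_\eta}\theta\ge\frac1{\sqrt{2\pi}}\sum_k(2K-|k|)_+\frac{q_k(s)^2}{p_k(s)} .
$$

Insert this in (10) with $M=2K+1$, and let $K\to\infty$. The resulting lower bound on the gain is $F(s)$.

For $s=3/2$, the terms with $|k|\le3$ are as follows.

| $\lvert k\rvert$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p_k$ | 0.760729 | 0.340711 | 0.028543 | 0.000381 |
| $q_k$ | −0.538849 | 0.144339 | 0.120670 | 0.004400 |
| $q_k^2/p_k$ | 0.3817 | 0.0611 | 0.5101 | 0.0508 |

Their sum over $-3\le k\le3$ exceeds 1.625. Hence $F(3/2)>2.03$.

**Without thresholds.** The bits reveal whether $X_1/X_0\in s\theta[i,i+1)$ for each $-K\le i<K$, and likewise for $Y_1/Y_0$. We keep only these two cell indices $i,j$ and the pilot bits $\omega$ of the first sensor. Discarding the rest cannot increase the information.

Let $\pi_\omega(X_0)$ be the conditional probability of $\omega$ given $X_0$. It does not depend on $\eta$. The probability of the outcome $(\omega,i,j)$, divided by $\theta$, is

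$$
\mathrm E\left[\pi_\omega(X_0)\iint_{sX_0[i,i+1)\,\times\,sY_0[j,j+1)}w_{\theta,\eta}(a,b)\,da\,db\right]. \tag{11}
$$

Here $Y_0=X_0\cos\theta'+\zeta\sin\theta'$, with $\zeta$ an independent standard Gaussian variable.

For fixed $s$ and $K$, the double integral is Lipschitz in $Y_0$ with constant $O(|X_0|)$. Also, $\partial_\eta Y_0=O(\theta(|X_0|+|\zeta|))$. The movement of the boundary therefore contributes $O(\theta)$ to the derivative of (11). By dominated convergence, (11) and its derivative at $\eta=0$ tend to

$$
\frac{\mathrm E[\pi_\omega(X_0)\,p_{j-i}(s|X_0|)]}{\sqrt{2\pi}}
\qquad\text{and}\qquad
\frac{\mathrm E[\pi_\omega(X_0)\,q_{j-i}(s|X_0|)]}{\sqrt{2\pi}} .
$$

Use (10) with $M=2K+1+P$, and let $K\to\infty$ with $P$ fixed. The gain is at least

$$
\sqrt{\frac\pi2}\ \sum_k\mathrm E\left[\frac{\mathrm E[q_k(s|X_0|)\mid\omega]^2}{\mathrm E[p_k(s|X_0|)\mid\omega]}\right].
$$

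As $P\to\infty$, the fraction of positive pilot bits tends to $Q(X_0)$, so the pilots determine $X_0$ almost surely. Martingale convergence and Fatou's lemma show that the lower limit of the last display is at least $\mathrm E\,F(s|\xi|)$.

For $s=2$, numerical integration gives about 1.48. As a check, the values of $F$ at $0.5,1,\dots,4$ are approximately 1.16, 1.85, 2.04, 1.91, 1.65, 1.44, 1.32 and 1.25, and $F$ tends to 1 at infinity. $\square$

### F. Proof of Proposition 3

**Lower bound.** Condition on the shared randomness and on $A=a$. Let $\lambda_i$ be the eigenvalues of $C_x$. The vector $Z_x-m_x$ has covariance $\mathrm{Id}-C_x$, and the Gaussian law maximizes the entropy for a given covariance. The mutual information between $Z_x$ and $U_x$ is at most $M$ bits, so

$$
M\ge-\tfrac12\sum_i\log_2(1-\lambda_i)\ge c_*\operatorname{tr}C_x^2 .
$$

The same holds for $C_y$. Equations (6) and (7), with $w_0=1$, give $V(\rho)\ge c_*(1-\rho)^2$. The minimax lower bound follows from (3) with $J=[-M^{-1/4},M^{-1/4}]$.

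**Upper bound.** Write $\lambda=\lambda_*$ and $n=\lfloor(M-\sqrt M)/R_*\rfloor$, so that $n\le N$. Let $e_x$ and $e_y$ be the first $n$ coordinates of $X$ and $Y$, normalized to unit length. Their inner product is the empirical correlation. By the delta method, $n\,\mathrm E(e_x^\top e_y-\rho)^2\to(1-\rho^2)^2$. The convergence is uniform in $\rho$, since the statistic is bounded and the Gaussian moments are uniformly bounded.

Give each sensor its own independent codebook of $2^M$ uniform unit vectors in $\mathbb R^n$. The sensor sends the index of the first codeword whose inner product with its unit vector lies in $[\sqrt\lambda,\sqrt\lambda+1/n]$. If there is none, it sends the index 1. One codeword qualifies with probability $2^{-nR_*+O(\log n)}$, so the probability of failure is $o(1/M)$.

Given success, the chosen codewords are

$$
\hat x=a\,e_x+\sqrt{1-a^2}\,\zeta_x,\qquad\hat y=b\,e_y+\sqrt{1-b^2}\,\zeta_y,
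$$

with $ab=\lambda+O(1/n)$. Conditionally on $(e_x,e_y,a,b)$, the vectors $\zeta_x$ and $\zeta_y$ are independent, and uniform on the unit spheres orthogonal to $e_x$ and $e_y$ respectively.

The three inner products $e_x^\top\zeta_y$, $\zeta_x^\top e_y$ and $\zeta_x^\top\zeta_y$ are then centered and uncorrelated, each with variance at most $1/(n-1)$. The squares of their coefficients in $\hat x^\top\hat y$ sum to $1-a^2b^2$. The bounded estimator $\hat\rho=\hat x^\top\hat y/\lambda$ therefore satisfies, uniformly in $\rho$,

$$
\mathrm E(\hat\rho-\rho)^2\le\frac{1+o(1)}n\left(1+\frac{1-\lambda^2}{\lambda^2}\right)=\frac{c_*+o(1)}M .\qquad\square
$$
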